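# On confidence sets at the boundary of the a priori class

Claude

*Autonomous unpublished manuscript*

**Abstract:** A confidence ball which is valid on a Besov body $\mathcal F^*$ cannot be smaller than the minimax rate of test on $\mathcal F^*$ at any function inside the body. We show that this obstruction recedes at the boundary of $\mathcal F^*$, and we find what replaces it. The exponent of the new rate depends on the third Besov index $q^*$. For a Sobolev body of regularity $s^*$ the range of adaptation grows from $[s^*,2s^*]$ to $[s^*,4s^*+1/2]$. For $q^*=1$ it is unlimited, and this is also true of uniform bands. No function is excluded from the coverage requirement. When $p^*=2$, a single ball is optimal in order for every prescribed sequence of level energies. Finally, we determine the local rate of test at every point of every quadratically convex orthosymmetric set, and in particular of every ellipsoid.

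**Key words:** Adaptive estimation, confidence sets, local rate of test, Besov bodies, wavelet estimators

## 1 Introduction

Suppose that the wavelet coefficients $\beta_{jk}$ of an unknown function $f$ on $[0,1]$ are observed in Gaussian noise:

$$y_{jk}=\beta_{jk}+\sigma\xi_{jk},\qquad j\ge0,\quad 0\le k<2^j. \tag{1}$$

Here the $\xi_{jk}$ are independent standard normal variables and $\sigma=\sigma_w/\sqrt N$. This is the sequence form of regression with $N$ observations. It is known a priori that $f$ lies in a Besov body $\mathcal F^*=\{\|f\|_*\le L^*\}$ with parameters $s^*,p^*,q^*$ (see Section 2). We choose the units so that $L^*=1$, and assume $\sigma\le1$.

Juditsky and Lambert-Lacroix [15] showed that the best diameter of a confidence ball on a smoother subclass is the larger of two quantities: the rate of estimation on the subclass, and the rate of test $\rho_N^*$ on $\mathcal F^*$. For $p^*\ge2$ this confines adaptation to regularities $s\le2s^*$. The same obstruction is found in [3], [5], [7], [20] and, recently, in [2]. Pointwise intervals and uniform bands do not adapt at all [17]. The usual remedy is to give up coverage on an exceptional set of functions [12], [19].

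The lower bound in Proposition 2 of [15] carries an additional parameter. It applies to functions with $\|f\|_*\le1-\delta$, and it equals the rate of test on a body of radius $\delta$. The upper bound of [15] does not depend on $\delta$. We ask which of the two is right when $\delta$ is small, and what happens when $\delta=0$, where the lower bound vanishes.

### 1.1 Problem statement

Fix $0<\alpha\le1/8$. Procedures may be randomized.

**Definition 1** *A closed $L_2$-ball $\hat{\mathcal B}_N$ of diameter $\tau_N$, computed from the data, is a confidence ball on a set $K$ if $P_f(f\in\hat{\mathcal B}_N)\ge1-\alpha$ for all $f\in K$. A confidence band is defined in the same way with the uniform norm.*

**Definition 2** *For $\mathcal G\subseteq\mathcal F^*$ put*
$$R_N(\mathcal G)=\inf\ \sup_{f\in\mathcal G}E_f\tau_N,$$
*where the infimum is over the confidence balls on the whole of $\mathcal F^*$. The corresponding quantity for bands is $R_N^\infty(\mathcal G)$.*

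Our main example of $\mathcal G$ is the part of a smoother Besov class $\mathcal F$ which lies near the boundary:
$$\mathcal F_\delta=\{f\in\mathcal F:\ 1-\delta\le\|f\|_*\le1\},\qquad 0\le\delta\le1 .$$
The classical problem is the case $\delta=1$.

**Comment:** the case $\delta=0$ measures the value of knowing $\|f\|_*$ exactly. Any $f\in\mathcal F^*$ is an $L_2$-limit of functions of norm one, obtained by changing a single coefficient at a high level. The laws of the data then converge in total variation. By Fatou's lemma, a confidence ball on the sphere $\{\|f\|_*=1\}$ is therefore a confidence ball on $\mathcal F^*$. Adaptation is often said to fail because the data give no upper bound for a smoothness norm [8]. Thus $R_N(\mathcal F_0)$ tells us how much is recovered if the norm $\|f\|_*$ is revealed.

### 1.2 Result summary

The rate of test on the body $\{\|f\|_*\le B\}$ is (see [14], [16])
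$$\rho_N(B)=B^{1/\kappa}\sigma^{1-1/\kappa},\qquad \kappa=\begin{cases}4s^*+1,&p^*\ge2,\\ 4s^*+2-2/p^*,&p^*<2.\end{cases}$$
In particular $\rho_N^*=\rho_N(1)$. The rate of estimation on a class $\mathcal F$ of regularity $s$ is $\varphi_N(\mathcal F)=\sigma^{2s/(2s+1)}$.

**1.** Uniformly in $\delta\in[0,1]$ (Proposition 1 and Theorem 1),
$$R_N(\mathcal F_\delta)\asymp\varphi_N(\mathcal F)+\rho_N(B_\delta),\qquad B_\delta=\min(1,\delta+\sigma)^{1/q^*}. \tag{2}$$
One ball attains this rate without knowing $\delta$ or $\mathcal F$. The dependence on $\delta$ in the lower bound of [15] is thus sharp only for $q^*=1$, and the improvement stops at $\delta\asymp\sigma$.

Inside the body, the rate $\varphi_N(\mathcal F)$ is attainable if and only if $2s+1\le\kappa$. On the boundary the condition becomes
$$2s+1\le\frac{q^*}{q^*-1}\,\kappa .$$

**2.** For $p^*=2$ we find the optimal size for every sequence of level energies $\|\beta_{j\cdot}\|_2$, however irregular. One ball attains all these sizes (Proposition 2 and Theorem 2).

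**3.** For $p^*=\infty$, bands behave in the same way, with $2s^*+1$ in place of $\kappa$ (Theorem 3). Some of the resulting ranges of adaptation are as follows.

| | inside | boundary, $q^*=2$ | boundary, $q^*=1$ |
|---|---|---|---|
| balls, $p^*\ge2$ | $s\le2s^*$ | $s\le4s^*+1/2$ | all $s$ |
| bands, $p^*=\infty$ | $s=s^*$ | $s<2s^*+1/2$ | all $s$ |

**4.** We find the size of the best ball tailored to one function $f_0$, which is also the rate of test at $f_0$. This is done for every point of every quadratically convex orthosymmetric set (Theorem 4).

The closest earlier work is that of Wei and Wainwright [21], who discovered that the rate of test in an ellipsoid depends on the position of the null hypothesis. They bound it by localized Kolmogorov widths and obtain $\sigma^{8s^*/(8s^*+1)}$ at favourable points of a Sobolev ellipsoid. In our notation this is $\rho_N(\delta^{1/2})$, with $\delta$ of the order of the rate itself. Theorem 4 gives matching bounds at all points. At the end of the longest axis the rate is smaller still, namely $\sigma^{(8s^*+1)/(8s^*+2)}$. For quadratically convex sets, the rate of test at the origin is due to Neykov [18].

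Intervals for a single linear functional over convex classes are treated in [6] and [1]. That a tight constraint can help *estimation* is well known; see, e.g., [13]. We know of no earlier result on adaptive balls or bands near the boundary.

Two limitations should be kept in mind. The gain in (2) is a power of $N$ only when $\delta$ is polynomially small. Also, the boundary depends on the norm and not only on the function space. For this reason we work in the model (1), with a specified sequence norm.

## 2 Besov functional family

Let $\psi_{jk}$ be a periodized, bounded, compactly supported orthonormal wavelet system. To dispense with the scaling coefficient we assume $\int f=0$, so that $f=\sum\beta_{jk}\psi_{jk}$. Besides orthonormality we use, for bands only, the inequalities
$$\Big\|\sum_k\beta_{jk}\psi_{jk}\Big\|_\infty\le C2^{j/2}\|\beta_{j\cdot}\|_\infty,\qquad \|\psi_{jk}\|_\infty\ge c2^{j/2}. \tag{3}$$

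For $1\le p,q\le\infty$, the class $\mathcal F(s,p,q,L)$ consists of those $f$ for which the sequence $2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p$, $j\ge 0$, has $\ell_q$-norm at most $L$. We take $\mathcal F^*=\mathcal F(s^*,p^*,q^*,1)$ with $s^*>1/p^*$ and $q^*<\infty$, and write
$$n_j=2^{j(s^*+1/2-1/p^*)}\|\beta_{j\cdot}\|_{p^*},\qquad T_J=\Big(\sum_{j\ge J}n_j^{q^*}\Big)^{1/q^*},\qquad\|f\|_*=T_0 .$$
Set
$$\bar p=\min(p^*,2),\qquad \nu=s^*+\tfrac12-\tfrac1{\bar p},\qquad\theta_J=\sigma2^{J\kappa/4}.$$
Then $\kappa=2s^*+2\nu+1=4\nu+2/\bar p$ and $\rho_N(\theta_J)=\sigma2^{J/4}$.

We call $\mathcal F=\mathcal F(s,p,q,L)$ *admissible* if
$$s\ge s^*,\qquad s>1/p,\qquad L\ge2,\qquad \omega:=(1/p-1/p^*)_+<\nu .$$
The condition on $L$ ensures that $\mathcal F$ reaches the boundary of $\mathcal F^*$. The last condition holds automatically if $p^*\le2$, or $s^*>1$, or $p\ge p^*$.

The constants $c,C$, and those implied by $\asymp$, may depend on $\alpha$ and on the parameters of the classes. They never depend on $\sigma$, $\delta$ or $f$.

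## 3 Lower bounds near the boundary

**Proposition 1** *For every admissible $\mathcal F$ and every $\delta\in[0,1]$,*
$$R_N(\mathcal F_\delta)\ge c\,\big(\varphi_N(\mathcal F)+\rho_N(B_\delta)\big).$$

The form of $B_\delta$ has a simple explanation. A displacement of $f$ by $\sigma$ towards the origin cannot be detected. After it, an amount of order $\delta+\sigma$ of the sum $\sum n_j^{q^*}$ is unused, and this amount can be spent on a high level. For $q^*=\infty$ the levels are constrained separately, so at $f=\psi_{00}$ nothing is gained.

Now let $p^*=2$. Write $b_j=\|\beta_{j\cdot}\|_2$, and let $\mathcal O(f)$ be the set of all functions with the same sequence $b=(b_j)$ as $f$. With the convention $0^0=1$, define
$$r_N(f)^2=\sum_j\min(b_j^2,\sigma^22^j),\qquad G_J(b)=\Big(\sum_{j<J}\big(2^{js^*q^*}b_j^{q^*-1}\big)^2\Big)^{1/2},$$
$$B_N(f)^{q^*}=\min_{J\ge0}\Big\{1-\sum_{j<J}n_j^{q^*}+\sigma G_J(b)+\theta_J^{q^*}\Big\}. \tag{4}$$

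**Proposition 2** *If $p^*=2$, then for every $f\in\mathcal F^*$,*
$$R_N(\mathcal O(f))\ge c\,\big(r_N(f)+\rho_N(B_N(f))\big).$$

All proofs are given in Section 5.

## 4 Confidence sets which adapt to the boundary

The data cannot bound the tail $T_J$ from above directly. They can bound the first $J$ levels from below, however, and $T_J^{q^*}\le1-\sum_{j<J}n_j^{q^*}$. We use this to choose the resolution at which the loss is estimated.

The splitting of the noise and the thresholded loss estimate below come from [15]. The use of soft thresholding to underestimate every coefficient comes from [9].

**Algorithm 1**

1. Draw independent standard Gaussian arrays $\eta',\eta'',\eta'''$, with average $\bar\eta$. Put $y'=y+\sqrt3\sigma(\eta'-\bar\eta)$, and define $y''$ and $y'''$ likewise. These are three independent observations of $\beta$ with noise variance $3\sigma^2$.

2. From $y'$ compute a pilot estimate $\bar f=\sum\bar\beta_{jk}\psi_{jk}$.

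3. Let $\lambda_j=\sigma\sqrt{6\log(4^{j+2}/\alpha)}$, and let $\tilde n_j$ be the value of $n_j$ for the array $(|y'_{jk}|-\lambda_j)_+$. Put
$$\hat T_J=\Big(1-\sum_{j<J}\tilde n_j^{q^*}\Big)_+^{1/q^*},\qquad \hat B=\min_{J\ge0}\max(\theta_J,\hat T_J). \tag{5}$$

4. Let $\hat J$ be the smallest $J$ with $\theta_J\ge\hat B$, and
$$S=\{(j,k):j<\hat J\}\cup\Big\{(j,k):j\ge\hat J,\ |y''_{jk}|>6\sigma\sqrt{j-\hat J+1}\Big\}.$$

5. Compute $\hat m^2=\big[\sum_S\big((y'''_{jk}-\bar\beta_{jk})^2-3\sigma^2\big)\big]_+$. Return the ball with centre and diameter
$$\hat f_N=\sum_S\bar\beta_{jk}\psi_{jk},\qquad \hat\tau_N=2\hat m+C_1\sigma\big(|S|+2^{\hat J}\big)^{1/4}.$$

The constant $C_1$ depends only on $s^*,p^*,\alpha$. We call the pilot *adaptive* if $\sup_{\mathcal F}E_f\|\bar f-f\|_2\le C\varphi_N(\mathcal F)$ for each Besov class $\mathcal F$ with $s>1/p$. Such estimates are constructed in [10] and [4].

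**Theorem 1** *For any pilot, Algorithm 1 gives a confidence ball on $\mathcal F^*$. If the pilot is adaptive, then for every admissible $\mathcal F$ and every $\delta\in[0,1]$,*
$$\sup_{f\in\mathcal F_\delta}E_f\hat\tau_N\le C\big(\varphi_N(\mathcal F)+\rho_N(B_\delta)\big).$$

When $p^*=2$ the level norms can be estimated more accurately.

**Algorithm 2** Proceed as in Algorithm 1, with two changes. The pilot is
$$\bar\beta_{j\cdot}=\big(1-4\sigma2^{j/2}/\|y'_{j\cdot}\|_2\big)_+\,y'_{j\cdot}.$$
In step 3, put $\hat b_j=(\|y'_{j\cdot}\|_2^2-3\sigma^22^j)_+^{1/2}$ and
$$\Gamma_J(x)=\theta_J^{q^*}+\sigma G_J(x)+\sum_{j<J}\big(2^{js^*}\min(x_j,\sigma2^{j/2})\big)^{q^*},$$
$$\hat B^{q^*}=C_2\min_{J\ge0}\Big\{\Big(1-\sum_{j<J}(2^{js^*}\hat b_j)^{q^*}\Big)_++\Gamma_J(\hat b)\Big\}, \tag{6}$$
where $C_2=C_2(s^*,q^*,\alpha)\ge1$.

**Theorem 2** *Let $p^*=2$. Algorithm 2 gives a confidence ball on $\mathcal F^*$, and for every $f\in\mathcal F^*$,*
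$$E_f\hat\tau_N\le C\big(r_N(f)+\rho_N(B_N(f))\big)\le C'R_N(\mathcal O(f)).$$

**Comment:** as explained in [15], one cannot expect a ball to be best at every function. But if a procedure is equivariant under orthogonal transformations within levels, its mean diameter is constant on $\mathcal O(f)$. By Theorem 2, no such procedure improves on Algorithm 2 by more than a constant factor at any $f\in\mathcal F^*$.

### 4.1 Uniform bands

**Theorem 3** *Let $p^*=\infty$ and $\mathcal F=\mathcal F(s,\infty,\infty,L)$, where $s>s^*$, $L\ge2$ and $(q^*-1)(2s+1)\ne q^*(2s^*+1)$. Then, uniformly in $\delta\in[0,1]$,*
$$R_N^\infty(\mathcal F_\delta)\asymp\Big(\sigma^2\log\frac e\sigma\Big)^{\frac s{2s+1}}+B_\delta^{\frac1{2s^*+1}}\Big(\sigma^2\log\frac{eB_\delta}\sigma\Big)^{\frac{s^*}{2s^*+1}} .$$
*One band attains this rate for all such $s$, $L$ and $\delta$.*

At the excluded value of $s$ our bounds differ by a logarithmic factor.

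### 4.2 The ball tailored to one function

Here we enumerate the coefficients by a single index, and take squares and products of sequences coordinatewise. Let $Q$ be a bounded convex set of nonnegative sequences in $\ell_1$ such that $0\le x'\le x\in Q$ implies $x'\in Q$. The set $K=\{\beta:\beta^2\in Q\}$ is convex. It is called quadratically convex and orthosymmetric [11]. Examples are ellipsoids, hyperrectangles, and Besov bodies with $p^*,q^*\ge2$.

For $\beta^0\in K$ define
$$\varepsilon(\beta^0)^2=\sup\Big\{\|u\|_2^2+\sum_iv_i:\ \|u\|_2\le\sigma,\ v\ge0,\ \|v\|_2\le\sigma^2,\ (\beta^0+u)^2+v\in Q\Big\}. \tag{7}$$

**Theorem 4** *There are constants $c,C$, depending only on $\alpha$, such that the following holds for every such $K$ and every $\beta^0\in K$.*

1. *The infimum of $E_{\beta^0}\tau_N$ over the confidence balls on $K$ lies between $c\,\varepsilon(\beta^0)$ and $C\varepsilon(\beta^0)$.*

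2. *Consider testing $\beta=\beta^0$ against $\beta\in K$, $\|\beta-\beta^0\|_2\ge\rho$, where $\rho>0$. The sum of the error probabilities can be made at most $2\alpha$ if $\rho\ge C\varepsilon(\beta^0)$. It is at least $7/8$ for every test if $\rho\le c\,\varepsilon(\beta^0)$.*

3. *Let $K=\{\sum a_i^2\beta_i^2\le1\}$, with $0<a_i\uparrow\infty$ and $a_1\sigma\le1$. Then, up to absolute constants,*
$$\varepsilon(\beta^0)^2\asymp\min_{k\ge1}\Big(\sigma^2\sqrt k+\frac{\Delta}{a_{k+1}^2}\Big),\qquad\Delta=1-\inf_{\|u\|_2\le\sigma}\sum_ia_i^2(\beta_i^0+u_i)^2 .$$

Testing at an arbitrary point of an ellipsoid is therefore as hard as testing at the centre of the same ellipsoid contracted by $\sqrt\Delta$. For $a_i=i^{s^*}$ and $\beta^0=(1,0,0,\dots)$ we have $\Delta\asymp\sigma$, which gives the rate quoted in Section 1.2.

## 5 Proof of Theorems

The third index of the small class plays no role below, and we write $q$ for $q^*$.

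### 5.1 Proof of Proposition 1

**Lemma 1** *Let $K$ be convex and $f_0\in K$. Let $h$ be a random function with $f_0+h\in K$ and $\|h\|_2\ge r$ almost surely. Suppose that $E\exp(\langle h,h'\rangle/\sigma^2)\le A$, where $h'$ is an independent copy of $h$. Then there is $\eta=\eta(A)>0$ such that every confidence ball on $K$ satisfies*
$$P_{f_0}(\tau_N\ge\eta r)\ge1/2 .$$
*The same holds for bands if $\|h\|_\infty\ge r$.*

**Proof:** Let $0<\eta\le1$, so that $f_0+\eta h\in K$, and let $\bar P$ be the mixture of the laws $P_{f_0+\eta h}$. By Jensen's inequality,
$$1+\chi^2(\bar P,P_{f_0})=E\exp(\eta^2\langle h,h'\rangle/\sigma^2)\le A^{\eta^2}.$$
Choose $\eta$ so that the total variation distance is at most $1/8$.

The ball contains a point at distance at least $\eta r$ from $f_0$ with $\bar P$-probability at least $1-\alpha$. Under $P_{f_0}$, it therefore contains both such a point and $f_0$ with probability at least $1-2\alpha-1/8\ge1/2$. ∎

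For any $f_0\in\mathcal F^*$, one of $\pm\psi_{00}$ is at distance at least $1\ge\sigma$ from $f_0$. Lemma 1 with a nonrandom $h$ of norm $\sigma$ gives, for balls and for bands,
$$E_{f_0}\tau_N\ge c\sigma\qquad\text{for all }f_0\in\mathcal F^*. \tag{8}$$

**Lemma 2** *Let $f_0,f_1\in\mathcal F^*$ both vanish at level $J$. If $\|f_1-f_0\|_2\le\sigma$ and $\|f_1\|_*^q+(\theta_J/2)^q\le1$, then every confidence ball on $\mathcal F^*$ satisfies $P_{f_0}(\tau_N\ge c\sigma2^{J/4})\ge1/2$.*

**Proof:** We use the classical priors [14], [16] for a random function $g$ supported on level $J$.

If $p^*\ge2$, the coefficients of $g$ are $\pm\frac12\sigma2^{-J/4}$, with independent symmetric signs. Then
$$Ee^{\langle g,g'\rangle/\sigma^2}=\cosh(2^{-J/2}/4)^{2^J}\le e.$$

If $p^*<2$, divide the level into $m=2^{\lfloor J/2\rfloor}$ equal groups. In each group independently, one coefficient chosen at random equals $\pm\sigma/2$ and the others vanish. Then
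$$Ee^{\langle g,g'\rangle/\sigma^2}=\big(1+m2^{-J}(\cosh\tfrac14-1)\big)^m\le e.$$

In both cases $\|g\|_*\le\theta_J/2$, so $f_1+g\in\mathcal F^*$. Also $\|g\|_2\ge\sigma2^{J/4}/3$. Since $f_1-f_0$ is orthogonal to $g$, Lemma 1 applies to $h=f_1-f_0+g$ with $A=e^2$. ∎

**Lemma 3** *Suppose that $\mathcal G\subseteq\mathcal F^*$ contains a hypercube in which some coefficients are fixed and the others take the values $\pm t_i$, with $0< t_i\le\sigma$. Put $V=\sum t_i^2$. Then $R_N(\mathcal G)\ge c\sqrt V$.*

**Proof:** By (8) we may assume $V\ge100\sigma^2$. Draw $f$ uniformly from the hypercube, draw the data, and then draw $f'$ from the posterior distribution. The ball contains both $f$ and $f'$ with probability at least $1-2\alpha\ge3/4$.

The events that $f$ and $f'$ differ at coordinate $i$ are independent. Each has probability at least the Bayes error $\Phi(-t_i/\sigma)\ge\Phi(-1)>1/7$. Hence $\|f-f'\|_2^2/4$ has mean at least $V/7$ and variance at most $\sigma^2V/4$. By Chebyshev's inequality it exceeds $V/14$ with probability at least $1/2$. So $\tau_N^2\ge2V/7$ with probability at least $1/4$. ∎

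We now prove the proposition. Take
$$f_0=(1-\delta)\psi_{00}\in\mathcal F_\delta,\qquad f_1=(1-\delta-\sigma)_+\psi_{00}. \tag{9}$$
Then $1-\|f_1\|_*^q\ge B_\delta^q$. Let $J$ be the largest integer with $\theta_J\le B_\delta$; it exists because $B_\delta\ge\sigma$. Lemma 2 if $J\ge1$, or (8) if $J=0$, gives $E_{f_0}\tau_N\ge c\rho_N(B_\delta)$.

Next let $J$ be the largest integer with $\sigma2^{J(s+1/2)}\le1$, so that $\sigma2^{J/2}\asymp\varphi_N(\mathcal F)$. By (8) we may assume $J\ge1$. The functions $a\psi_{00}+\sigma\sum_k\pm\psi_{Jk}$ all have the same norm $\|\cdot\|_*$. Since $s\ge s^*$, this norm equals one for some $a\in[0,1]$. As $L\ge2$, these functions belong to $\mathcal F_0\subseteq\mathcal F_\delta$. Lemma 3 completes the proof. ∎

### 5.2 Proof of Proposition 2

Write $r=r_N(f)$ and $B=B_N(f)$. At each level $j\ge1$, give $2^j-1$ coefficients the values $\pm\min(b_j2^{-j/2},\sigma)$, and use the remaining coefficient to make the norm of the level equal to $b_j$. This is a hypercube in $\mathcal O(f)$ with $V\ge(r^2-\sigma^2)/2$. Lemma 3 and (8) give $R_N(\mathcal O(f))\ge c(r+\sigma)$.

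We may therefore assume that $\rho_N(B)\ge M(r+\sigma)$, where $M$ is a large constant. Let $J$ be the largest integer with $2\theta_J^q\le B^q$. Then $\sigma2^{J/4}\asymp\rho_N(B)$, so
$$r+\sigma\le(C/M)\,\sigma2^{J/4}. \tag{10}$$
Moreover, by (4),
$$1-\sum_{j<J}n_j^q+\sigma G_J(b)\ge\theta_J^q. \tag{11}$$

*Removing the high levels.* Let $f_0$ be the part of $f$ at the levels $j<J$. By (10), $r^2<\sigma^22^J$, and hence $\sum_{j\ge J}b_j^2\le r^2$. Add to $f_0$ the coefficients $\pm b_j2^{-j/2}$, with independent signs, at all levels $j\ge J$. This gives a random element of $\mathcal O(f)$. The corresponding mixture $\bar P$ satisfies
$$1+\chi^2(\bar P,P_{f_0})=\prod_{j\ge J}\cosh(b_j^22^{-j}/\sigma^2)^{2^j}\le\exp(r^42^{-J}/\sigma^4).$$
For large $M$ the total variation distance is at most $1/4$. It is thus enough to show that $P_{f_0}(\tau_N\ge c\sigma2^{J/4})\ge1/2$.

*Contracting the low levels.* Put $g_j=2^{js^*q}b_j^{q-1}$, $I=\{j<J:b_j\ge\sigma\}$ and $G'=(\sum_Ig_j^2)^{1/2}$. Obtain $f_1$ from $f_0$ by rescaling each level $j\in I$ to the norm $b_j-\sigma g_j/G'$. Then $\|f_1-f_0\|_2\le\sigma$. Since $b^q-(b-x)^q\ge b^{q-1}x$ for $0\le x\le b$,
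$$\|f_1\|_*^q\le\sum_{j<J}n_j^q-\sigma G'.$$
The levels outside $I$ contribute at most $C(\sigma2^{Js^*})^q=C2^{-Jq/4}\theta_J^q$ to $\sigma G_J(b)$. By (10) this is at most $\theta_J^q/2$ for large $M$. Now (11) gives $1-\|f_1\|_*^q\ge\theta_J^q/2$, and Lemma 2 applies. ∎

### 5.3 Proof of Theorem 1

**Lemma 4** *Let $z$ be Gaussian in $\mathbf R^d$, with covariance $3\sigma^2I$ and a mean of norm $b$. Put $\hat b=(\|z\|_2^2-3\sigma^2d)_+^{1/2}$. For each $q\ge1$:*

1. $E|\hat b-b|^q\le C(\sigma d^{1/4})^q$;
2. *if $b>\sigma\sqrt d$, then $\hat b^q-b^q=X+Y$, where $EX=0$, $EX^2\le C\sigma^2b^{2q-2}$ and $E|Y|\le C\sigma b^{q-1}d^{-1/2}$.*

**Proof:** The variable $U=\|z\|_2^2-3\sigma^2d-b^2$ is centred, and its $L_m$-norm is at most $C_m(\sigma b+\sigma^2\sqrt d)$. We have $|\hat b-b|\le\min(|U|^{1/2},|U|/b)$. Part 1 follows from the first of these bounds if $b\le\sigma d^{1/4}$, and from the second otherwise.

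For part 2 put $x=U/b^2$ and $X=qb^qx/2$. The $L_m$-norm of $x$ is at most $2C_m\sigma/b$, and
$$|(1+x)_+^{q/2}-1-qx/2|\le C(x^2+|x|^{q+2}).$$
Hence $E|Y|\le C\sigma^2b^{q-2}\le C\sigma b^{q-1}d^{-1/2}$. ∎

The next lemma serves both algorithms. Let $B^\circ(f)=\min_J\max(\theta_J,T_J)$.

**Lemma 5** *Let $\hat B\ge\sigma$ be a function of $y'$ such that*
$$P_f(\hat B\ge B^\circ(f))\ge1-\alpha/3\qquad\text{for all }f\in\mathcal F^*. \tag{12}$$
*Then steps 4 and 5 give a confidence ball on $\mathcal F^*$, and for all $f\in\mathcal F^*$,*
$$E_f\hat\tau_N\le2E_f\|\bar f-f\|_2+C\rho_N(E_f\hat B).$$

**Proof:** If $\theta_J\ge B^\circ(f)$, then $T_J\le\theta_J$, because $\theta_J$ increases and $T_J$ decreases with $J$. Since $\|\beta_{j\cdot}\|_{\bar p}\le2^{-j\nu}n_j$, for such $J$ we obtain
$$\|\beta_{J+l,\cdot}\|_{\bar p}^{\bar p}\le\sigma^{\bar p}\,2^{J/2}\,2^{-l\nu\bar p},\qquad l\ge0. \tag{13}$$

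*Coverage.* For $t\ge\sigma$,
$$\beta_{jk}^2\,P(|y''_{jk}|\le t)\le Ct^{2-\bar p}|\beta_{jk}|^{\bar p}.$$
This is clear if $|\beta_{jk}|\le2t$. Otherwise the probability is at most $\exp(-\beta_{jk}^2/24\sigma^2)$, which also suffices. On the event in (12) we may use (13) with $J=\hat J$, and we get
$$E\Big(\sum_{(j,k)\notin S}\beta_{jk}^2\,\Big|\,y'\Big)\le C\sigma^22^{\hat J/2}. \tag{14}$$
Let $m^2=\sum_S(\bar\beta_{jk}-\beta_{jk})^2$. The set $S$ is almost surely finite, as shown below, and Lemma 4 gives
$$E(|\hat m-m|\mid y',y'')\le C\sigma|S|^{1/4}. \tag{15}$$
Now $\|\hat f_N-f\|_2\le m+(\sum_{(j,k)\notin S}\beta_{jk}^2)^{1/2}$. Markov's inequality, applied to (14) and (15) at level $\alpha/3$ each, proves coverage when $C_1$ is large enough.

*Size.* Let $J^\circ$ be the smallest $J$ with $\theta_J\ge B^\circ(f)$. By (13), at most $C2^{J^\circ}$ coefficients of $f$ exceed $\sigma$ in modulus. Any other coefficient at level $\hat J+l$ enters $S$ with probability at most $e^{-3(l+1)/2}\le4^{-l-1}$. Therefore
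$$E(|S|\mid y')\le C(2^{\hat J}+2^{J^\circ}).$$
Furthermore, $\sigma2^{\hat J/4}\le2\rho_N(\hat B)$ and $\sigma2^{J^\circ/4}\le2\rho_N(B^\circ(f))$, while $B^\circ(f)\le2E_f\hat B$ by (12). The claim follows from (15), the inequality $m\le\|\bar f-f\|_2$ and the concavity of $\rho_N$. ∎

We return to the theorem. The event
$$\mathcal E=\{|y'_{jk}-\beta_{jk}|\le\lambda_j\text{ for all }j,k\}$$
has probability at least $1-\sum_j2^j\alpha4^{-j-2}=1-\alpha/8$. On $\mathcal E$ we have $\tilde n_j\le n_j$ for all $j$, and so $\hat T_J\ge T_J$ for all $J$. Thus (5) satisfies (12), and coverage is proved.

It remains to bound $E_f\hat B$ for $f\in\mathcal F_\delta$. Put $\gamma=s-s^*-\omega$. If $\gamma\le0$, then $2s+1<\kappa$. Since $\hat B\le1$, we get $\rho_N(\hat B)\le\varphi_N(\mathcal F)$, and we are done.

Let $\gamma>0$. Comparison of the $\ell_p$ and $\ell_{p^*}$ norms gives $n_j\le L2^{-j\gamma}$. Also,
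$$E(n_j-\tilde n_j)_+\le2^{j(s^*+1/2)}\Big(\lambda_j+E\max_k|y'_{jk}-\beta_{jk}|\Big)\le C\sigma\sqrt{j+1}\,2^{j(s^*+1/2)}.$$
We have $1-\|f\|_*^q\le q\delta$ and $n_j^q-\tilde n_j^q\le qn_j^{q-1}(n_j-\tilde n_j)_+$. Hence, for every $J$,
$$E_f\hat T_J^q\le q\delta+C2^{-J\gamma q}+C\sigma\sum_{j<J}\sqrt{j+1}\,2^{j\mu},\qquad\mu=s^*+\tfrac12-(q-1)\gamma. \tag{16}$$

Take the largest $J$ with $\sigma2^{J(s+1/2)}\le1$, and put $H=\sigma2^{J\kappa/2}$. Then $\theta_J\le H$ and $\rho_N(H)\asymp\varphi_N(\mathcal F)$. Moreover,
$$2^{-J\gamma}\asymp\sigma2^{J(s^*+1/2+\omega)}=H2^{-J(\nu-\omega)}.$$
If $\mu<0$, the last term of (16) is at most $C\sigma$. If $\mu\ge0$, it is at most
$$C(J+1)^{3/2}\sigma2^{J\mu}\le C(J+1)^{3/2}2^{-J\gamma q}\le CH^q,$$
because $\omega<\nu$. In both cases $E_f\hat B\le C(H+B_\delta)$. Lemma 5 completes the proof. ∎

### 5.4 Proof of Theorem 2

*The pilot.* Let $\Pi_j$ be the projection onto the centred ball of radius $4\sigma2^{j/2}$ in $\mathbf R^{2^j}$, and let $\zeta_j=y'_{j\cdot}-\beta_{j\cdot}$. Then
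$$\bar\beta_{j\cdot}-\beta_{j\cdot}=(\zeta_j-\Pi_j\zeta_j)+\big(\Pi_j\zeta_j-\Pi_j(\zeta_j+\beta_{j\cdot})\big).$$
By Gaussian concentration, the mean squares of the first terms add up to at most $C\sigma^2$. The second term has norm at most $\min(b_j,8\sigma2^{j/2})$. Thus $E_f\|\bar f-f\|_2\le C(r_N(f)+\sigma)$.

*Two error bounds.* Put
$$D_J=\sum_{j<J}2^{js^*q}|\hat b_j-b_j|^q,\qquad W_J=\max_{I\le J}\Big|\sum_{j<I}2^{js^*q}(\hat b_j^q-b_j^q)\Big| .$$
Part 1 of Lemma 4 and the inequality $\sigma x^{q-1}\le\sigma^q+x^q$ give
$$ED_J\le C\theta_J^q,\qquad\Gamma_J(\hat b)\le C(\Gamma_J(b)+D_J),\qquad\Gamma_J(b)\le C(\Gamma_J(\hat b)+D_J). \tag{17}$$
We also have
$$EW_J\le C\,\Gamma_J(b). \tag{18}$$
Indeed, at the levels with $b_j\le\sigma2^{j/2}$ we use $|\hat b_j^q-b_j^q|\le C(b_j^q+|\hat b_j-b_j|^q)$. At the other levels we use part 2 of Lemma 4. The terms $X$ are independent and centred, so they contribute at most $C\sigma G_J(b)$ by Doob's inequality. The terms $Y$ contribute at most $C\sigma G_J(b)$ by the Cauchy–Schwarz inequality.

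*Coverage.* Put $A=B^\circ(f)^q$ and let $M$ be large. We show that the minimum in (6) is at least $A/M^2$ with probability at least $1-C/M$. Then (12) holds with $C_2=M^2$.

The indices with $\theta_J^q\ge A/M^2$ need no argument. For the remaining ones, $T_J^q\ge A$ by the definition of $B^\circ$. We divide these indices into two groups, ignoring a group if it is empty.

The first group consists of those $J$ with $\Gamma_J(b)\le A/M$. Let $J_1$ be its largest element. By (18), $W_{J_1}\le A/2$ with probability at least $1-C/M$. On this event, for every $J$ in the group,
$$1-\sum_{j<J}(2^{js^*}\hat b_j)^q\ge T_J^q-A/2\ge A/2.$$

The second group consists of those $J$ with $\Gamma_J(b)>A/M$. Let $J_2$ be its smallest element. By (17), $ED_{J_2}\le CA/M^2$. By Markov's inequality and (17) again, $\Gamma_{J_2}(\hat b)\ge cA/M\ge A/M^2$ with probability at least $1-C/M$. Since $\Gamma_J(\hat b)$ increases with $J$, this covers the whole group.

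*Size.* Let $J$ attain the minimum in (4). By (17) and (18),
$$E_f\hat B^q\le C\Big(1-\sum_{j<J}n_j^q+\Gamma_J(b)\Big)\le C\big(B_N(f)+2^{Js^*}r_N(f)\big)^q .$$
As $\kappa=4s^*+1$ and $\theta_J\le B_N(f)$,
$$\rho_N\big(2^{Js^*}r_N(f)\big)=(\sigma2^{J/4})^{1-1/\kappa}\,r_N(f)^{1/\kappa}\le\rho_N(B_N(f))+r_N(f).$$
Finally, $\sigma\le\rho_N(B_N(f))$. The theorem follows from Lemma 5 and Proposition 2. ∎

### 5.5 Proof of Theorem 3

Put $w_J=\sigma\sqrt{J+1}\,2^{J/2}$. Let $J_s$ be the largest $J$ with $w_J2^{Js}\le1$, and $J_\delta$ the largest $J$ with $w_J2^{Js^*}\le B_\delta$. The rate in the theorem is of order $w_{J_s}+w_{J_\delta}$.

*Upper bound.* On the event $\mathcal E$, (3) gives, for all $J$ simultaneously,
$$\Big\|f-\sum_{j<J}\sum_ky'_{jk}\psi_{jk}\Big\|_\infty\le C\big(w_J+2^{-Js^*}\hat T_J\big),$$
where $C$ depends only on $s^*$, $\alpha$ and the wavelet. The narrowest of these bands is therefore a confidence band on $\mathcal F^*$.

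Let $f\in\mathcal F_\delta$, and apply (16) at $J=J_s$ with $\gamma=s-s^*$. The hypothesis of the theorem says that $\mu\ne0$. If $\mu<0$, the last term of (16) is at most $C\sigma$. If $\mu>0$, it is at most $C\sigma\sqrt{J_s+1}\,2^{J_s\mu}\le C2^{-J_s\gamma q}$. Since $\hat T_J$ decreases with $J$,
$$E_f\hat T_J\le C(B_\delta+2^{-J_s\gamma})\qquad\text{for }J\ge J_s .$$
The band with $J=\max(J_s,J_\delta)$ thus has mean width at most $C(w_{J_s}+w_{J_\delta})$.

*Lower bound.* Let $g_J=\frac12\sigma\sqrt{J+1}\,\psi_{Jk}$, with $k$ uniformly distributed. Then
$$\|g_J\|_\infty\ge cw_J,\qquad \|g_J\|_*=\tfrac12w_J2^{Js^*},\qquad Ee^{\langle g_J,g_J'\rangle/\sigma^2}\le1+2^{-J}e^{(J+1)/4}.$$
By (8), each of the two terms needs proof only when its index is large.

Take $f_0,f_1$ from (9). Lemma 1 with $h=f_1-f_0+g_{J_\delta}$ gives the lower bound $cw_{J_\delta}$.

Next choose $a\in[0,1]$ so that $f=a\psi_{00}+g_{J_s}$ has $\|f\|_*=1$. Then $f\in\mathcal F_0$. For large $J_s$, the mixture of the laws $P_f$ is within $1/8$ of $P_{a\psi_{00}}$ in total variation. Under the mixture, the band therefore contains both $f$ and $a\psi_{00}$ with probability at least $1/2$. This gives the lower bound $cw_{J_s}$. ∎

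### 5.6 Proof of Theorem 4

By scaling we take $\sigma=1$ in parts 1 and 2. Write $\varepsilon=\varepsilon(\beta^0)$. If $\varepsilon=0$, then $K$ is a single point, so we assume $\varepsilon>0$.

*Upper bounds.* We apply the convex duality method of signal detection [14] to the first and second moments together. The set
$$\mathcal D=\{(u,w)\in\ell_2\times\ell_1:\ w\ge u^2,\ (\beta^0)^2+2\beta^0u+w\in Q\}$$
is convex and contains the origin. It also contains $(h,h^2)$ whenever $\beta^0+h\in K$.

Let $\mathcal D'$ be the part of $\mathcal D$ on which $\sum w_i\ge2\varepsilon^2$. Taking $v=w-u^2$ in (7), we see that $\mathcal D'$ does not meet the unit ball of $\ell_2\times\ell_2$. Hence there are sequences $e,d$, of $\ell_2$-norm at most one, such that
$$\langle e,u\rangle+\langle d,w\rangle\ge1\qquad\text{on }\mathcal D'.$$
(If $\mathcal D'$ is empty, take $e=d=0$.) Since $w\ge0$, we may replace $d$ by its positive part.

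If $\beta^0+h\in K$ and $\|h\|_2^2\ge2\varepsilon^2$, then $2\varepsilon^2\|h\|_2^{-2}(h,h^2)\in\mathcal D'$. So for all $\beta^0+h\in K$,
$$\|h\|_2^2\le2\varepsilon^2\max\big(1,\ \langle e,h\rangle+\langle d,h^2\rangle\big). \tag{19}$$

Put $z=y-\beta^0$. The statistic $Z_1=\sum e_iz_i$ has mean $\langle e,h\rangle$ and variance at most one. The statistic $Z_2=\sum d_i(z_i^2-1)$ has mean $\langle d,h^2\rangle$ and variance at most $2+4\langle d,h^2\rangle$. By Chebyshev's inequality there is $C_\alpha\ge1$ such that, with probability at least $1-\alpha$,
$$\langle e,h\rangle+\langle d,h^2\rangle\le|Z_1|+2|Z_2|+C_\alpha .$$
By (19), the ball with centre $\beta^0$ and squared radius $2\varepsilon^2(|Z_1|+2|Z_2|+C_\alpha)$ is a confidence ball on $K$. Its mean diameter at $\beta^0$ is at most $C\varepsilon$. To obtain the test, reject when its radius is at least $\rho$, and apply Markov's inequality under $\beta^0$.

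*Lower bounds.* It suffices to construct $h$ as in Lemma 1, with $r=\varepsilon/4$ and an absolute constant $A$. The proof of that lemma then also gives the bound for tests.

Take $(u,v)$ feasible in (7) with $\|u\|_2^2+\sum v_i\ge\varepsilon^2/2$, and put $x=\beta^0+u$. Let the variables $\zeta_i=\pm\sqrt{x_i^2+v_i}$ be independent, with signs biased so that $E\zeta_i=x_i$. Then $\zeta\in K$ for every choice of signs, and $E\|\zeta-\beta^0\|_2^2\ge\varepsilon^2/2$. By convexity, $K$ contains a point at distance $\varepsilon/4$ from $\beta^0$. If $\varepsilon\le20$, this gives a nonrandom $h$.

Let $\varepsilon>20$, so that $V=\sum v_i\ge\varepsilon^2/4\ge100$. A change of sign of a large coordinate would be detected. For those coordinates we use instead a sparse one-sided perturbation, as is done in testing against an orthant [22]. Define independent variables
$$g_i=\begin{cases}\zeta_i-x_i,&|x_i|<1,\\-\chi_i\,\mathrm{sign}(x_i),&|x_i|\ge1,\end{cases}$$
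where $\chi_i$ is Bernoulli with parameter $v_i$. In both cases
$$(x_i+g_i)^2\le x_i^2+v_i,\qquad|g_i|\le3,\qquad|Eg_i|\le v_i,\qquad Eg_i^2=v_i .$$
Thus $h=u+g$ satisfies $\beta^0+h\in K$ and $|h_i|\le4$. Since $e^t\le1+t+Ct^2$ for $|t|\le16$,
$$Ee^{\langle h,h'\rangle}\le\exp\Big(\sum_i\big[(|u_i|+v_i)^2+C(u_i^2+v_i)^2\big]\Big)\le C'.$$
The variable $\|g\|_2^2$ has mean $V$ and variance at most $9V$. Hence $\|h\|_2\ge\sqrt{V/2}-1\ge\varepsilon/4$ with probability at least $1/2$. Conditioning $h$ on this event multiplies the last bound by at most $4$. This proves parts 1 and 2.

*Ellipsoids.* Since $a_1\sigma\le1$, the set $K$ contains a point at distance $\sigma$ from $\beta^0$, so $\varepsilon\ge\sigma$. By (7), $\varepsilon^2\asymp\sigma^2+V^*$, where
$$V^*=\sup\Big\{\sum v_i:\ v\ge0,\ \|v\|_2\le\sigma^2,\ \sum a_i^2v_i\le\Delta\Big\}.$$
Splitting the sum at $k$ gives $V^*\le\sigma^2\sqrt k+\Delta/a_{k+1}^2$ for each $k\ge0$. Taking $v$ constant on the first $k$ coordinates gives $V^*\ge\min(\sigma^2\sqrt k,\Delta/a_k^2)$ for each $k\ge1$.

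Let $k$ be the largest integer with $\sigma^2\sqrt k\le\Delta/a_k^2$, or zero if there is none. The lower bounds at $k$ and $k+1$ give $2V^*\ge\sigma^2\sqrt k+\Delta/a_{k+1}^2$. Part 3 follows. ∎
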